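\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Lap}{\mathbf{\Lambda}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Distributed Fixed Point Iterations with Biased Oracles and
Compressed Communication: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{Li2026}, which
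states that a distributed Krasnosel'ski\u{\i}--Mann iteration with biased
oracles, compressed messages and skipped communication rounds reaches a
bias-dependent residual level at the rate $\cO(\ln T/\sqrt T)$. By measuring
errors in the root-mean-square norm, we reduce the analysis to one induction
and one descent inequality. The proof covers the whole original parameter
range, gives a smaller consensus constant, and needs neither the variance
growth condition nor an upper bound on the step size. For contractive
operators, it improves the rate from $\cO(\ln T/T)$ to $\cO(1/T)$. Finally,
two examples show that a lower bound on the surrogate function, used tacitly
in the original proof, cannot be dropped, and that our residual level is sharp
up to a factor of $8$.
\end{abstract}

\section{Introduction}

Many tasks in networked optimization and learning amount to finding a fixed
point of an average of operators, each known to one agent. In practice, the
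agents evaluate their operators with noise and bias, and can afford only short
and infrequent messages. \citet{Li2026} propose a Krasnosel'ski\u{\i}--Mann
(KM) iteration that tolerates all these imperfections. Their main result
(Theorem~1) bounds its consensus error and fixed point residual for
conservative Lipschitz operators, which may be expansive.

The first difficulty is that disagreement and compression errors feed into
each other. For compressed gossip, \citet{Kol2019} control the sum of the two
squared errors by Young's inequality with tuned weights. Subsequent works
extend this analysis to non-convex objectives \citep{Kol2020} and to skipped
rounds \citep{Singh2023}, with unbiased gradients and relative compression
errors. Along the same line, \citet{Li2026} need four lemmas and six auxiliary
weights for their consensus estimate. However, the weights arise only because
the errors are squared. \citet{Tog2022} treat compressed consensus on directed
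graphs by the triangle inequality and an induction on unsquared errors, and
theirs is the closest earlier technique to ours. Unsquared estimates also
appear in \citet{Zhang2026}, and \citet{Mic2026} applies Minkowski's
inequality to noisy decentralized gradient descent.

The second difficulty is the bias. \citet{Aja2020} analyze centralized
stochastic gradient descent with absolute and relative bias. Over a network,
the relative bias also interacts with the heterogeneity of the agents.
\citet{Xu2026} handle this for a momentum tracking method when the relative
bias parameter $P$ is at most $1/256$. \citet{Li2026} allow every $P<1$ by
splitting an inner product with $P$-dependent weights, chosen so that the
local residuals cancel later in the proof.

The aim of this paper is to obtain the theorem of \citet{Li2026}, of which we
know no other proof, without either set of weights. The algorithm and the
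theorem are theirs, and the division into a consensus estimate and a descent
estimate is standard. Our contributions are the following.
\begin{enumerate}
\item We bound the disagreement and the compression error by fixed multiples
of the step size in a single induction (Lemma~\ref{lem:cons}). It handles
skipping, both kinds of compression error and decaying step sizes at once,
with no Lyapunov function.
\item We evaluate the bias bound at the network average, where the
heterogeneity separates from the residual by an exact identity
(Lemma~\ref{lem:desc}). No local residuals remain to be cancelled, and the
variance condition and the step size restriction become unnecessary.
\item Summing the descent inequality proves the main theorem with explicit
constants (Theorem~\ref{th:1} and Remark~\ref{rem:compare}). The same two
lemmas give the contractive case without its logarithmic factor
(Theorem~\ref{th:2}). We state explicitly one hypothesis that the original
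proof uses but its statement omits, namely a lower bound on the surrogate
function, and show that the residual bound is false without it.
\end{enumerate}

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the
algorithm and the results. Section~\ref{sec:ex} contains the two examples, and
Section~\ref{sec:con} concludes. The proofs are in the Appendix and rely on no
result from the works cited above.

\textsl{Notations:} We write $[N]=\{1,\dots,N\}$, $\mb 1$ for the all-ones
vector, $\mb I$ for the identity matrix and $\mb J=\mb 1\mb 1^\top/N$. The
Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a random
matrix $\mb Y$ with rows $y_1,\dots,y_N\in\mathbb R^n$, let
\[
\bar y=\frac1N\sum_{i=1}^Ny_i,\qquad
\rms{\mb Y}=\Big(\frac1N\sum_{i=1}^N\E\|y_i\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. Moreover,
$\E\|\bar y\|^2\le\rms{\mb Y}^2$, and
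$\rms{\mb M\mb Y}\le\|\mb M\|_2\rms{\mb Y}$ for deterministic $\mb M$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

This section recalls the model of \citet{Li2026} and keeps their numbering of
the assumptions.

\subsection{Graph Theory}

A network of $N\ge2$ agents has a doubly stochastic mixing matrix
$\mb W=[w_{ij}]$. Put $\Lap=\mb I-\mb W$ and $\alpha=\|\Lap\|_2$, and note
that $\Lap\mb J=\mb J\Lap=0$. Let $\kappa>0$ satisfy
\begin{equation}\label{eq:gap}
\langle y,\Lap y\rangle\ge\kappa\|y\|^2\quad\text{whenever }\mb 1^\top y=0.
\end{equation}
In particular, $\kappa\le\alpha$. \citet{Li2026} work with a spectral gap
$\kappa\in(0,1]$ such that $\|\mb W-\mb J\|_2=1-\kappa$. Their $\kappa$
satisfies \eqref{eq:gap}, because $\mb Wy=(\mb W-\mb J)y$ for such $y$.

\subsection{Problem Formulation}

Agent $i$ holds an operator $\cT_i:\mathbb R^n\to\mathbb R^n$, which is a
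conservative vector field. The agents seek a fixed point of
$\cT=\frac1N\sum_i\cT_i$. We denote the local and global residuals by
\[
g_i(x)=x-\cT_i(x),\qquad g(x)=x-\cT(x).
\]
At time $t$, agent $i$ has a state $x_i^t$ and observes only the sampled
residual $d_i^t=x_i^t-\widetilde{\cT}_i(x_i^t,\xi_i^t)$. Here
$\widetilde{\cT}_i$ is a stochastic oracle, and the sample $\xi_i^t$ is
independent of the past.

\subsection{Standard Assumptions}

\begin{assumption}\label{as:1}
The graph is strongly connected, and $\mb W$ is doubly stochastic with
$\kappa$ as in \eqref{eq:gap}.
\end{assumption}
\begin{assumption}\label{as:2}
Every $\cT_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
For all $x$, $\frac1N\sum_i\|\cT_i(x)-\cT(x)\|^2\le\zeta^2$.
\end{assumption}
\begin{assumption}\label{as:4}
There are $\beta\ge0$ and $P\in[0,1)$ such that, for all $i$ and $x$,
\[
\big\|\E_{\xi_i}\widetilde{\cT}_i(x,\xi_i)-\cT_i(x)\big\|^2
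\le\beta^2+P\|g_i(x)\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:5}
There is $\cD>0$ such that $\E\|d_i^t\|^2\le\cD^2$ for all $i$ and $t$.
\end{assumption}

\begin{remark}
The last two assumptions are weaker than the original ones. \citet{Li2026}
also bound the mean-square oracle error by $\sigma^2+M\|g_i(x)\|^2$, and they
require $\E_{\xi_i}\|x-\widetilde{\cT}_i(x,\xi_i)\|^2\le\cD^2$ at every
$x\in\mathbb R^n$.
\end{remark}

\subsection{Communication-Efficient Scheme}

Messages pass through a compressor $\cC$ that uses fresh randomness at each
call. Its error may have both a relative and an absolute part, as in
\citet{Liao2024}.

\begin{assumption}\label{as:6}
There are $r>0$, $\varphi\in(0,1]$ and $\delta\ge0$ such that, for all $x$,
\[
\E_{\cC}\|\cC(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\delta^2 .
\]
\end{assumption}

Communication takes place at the times in a given set
$\mathcal I=\{t_1<t_2<\cdots\}$ of positive integers. With $t_0=0$, every gap
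$t_{j+1}-t_j$ is at most an integer $\cH$.

\section{Main Result}\label{sec:main}

We recall the algorithm and its surrogate function, and then state the
convergence bounds.

\subsection{Algorithm Description}

Besides its state, each agent has a public estimate $\hat x_i^t$ that its
neighbors can compute. Let $\mb X^t$, $\widehat{\mb X}^t$ and $\mb D^t$ have
rows $x_i^t$, $\hat x_i^t$ and $d_i^t$, and let $\cC$ act row by row.
Algorithm~1 of \citet{Li2026} starts from $\mb X^0=\widehat{\mb X}^0=0$. If
$t+1\in\mathcal I$, it sets
\begin{subequations}\label{eq:alg}
\begin{equation}
\mb X^{t+1}=\mb X^t-\eta_t\mb D^t-\gamma\Lap\widehat{\mb X}^t,\qquad
\widehat{\mb X}^{t+1}=\widehat{\mb X}^t
+\psi s_t\,\cC\big((\mb X^{t+1}-\widehat{\mb X}^t)/s_t\big).
\end{equation}
Otherwise, it performs only the local KM step
\begin{equation}
\mb X^{t+1}=\mb X^t-\eta_t\mb D^t,\qquad
\widehat{\mb X}^{t+1}=\widehat{\mb X}^t .
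\end{equation}
\end{subequations}
We take the parameters to satisfy
\begin{equation}\label{eq:par}
0<\gamma\le\frac{\kappa\varphi}{32\alpha^2},\qquad
\frac34\le\psi r\le1,\qquad s_t=\eta_t>0 .
\end{equation}

\subsection{Surrogate Function}

Since $\cT$ is conservative, $g=\nabla\cG$ for some function $\cG$. This is
the surrogate that \citet{Li2026} adopt from \citet{Has2025}. The maps $g_i$
and $g$ are Lipschitz with constant $\ell=1+L$, and integration along the
segment from $x$ to $y$ gives
\begin{equation}\label{eq:smooth}
\frac{1-L}2\|y-x\|^2\le\cG(y)-\cG(x)-\langle g(x),y-x\rangle
\le\frac\ell2\|y-x\|^2 .
\end{equation}
The residual bound requires a constant $\cG^*$ such that
\begin{equation}\label{eq:low}
\E\,\cG(\bar x^t)\ge\cG^*\quad\text{for all }t,
\end{equation}
which exists whenever $\cG$ is bounded below. The original proof invokes
\eqref{eq:low}, with $\cG^*=\cG(x^*)$ for a fixed point $x^*$, when it sums
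its descent inequality. Section~\ref{sec:ex1} shows that this hypothesis
cannot be removed.

\subsection{Convergence Analysis}

Our bounds are expressed through three constants,
\begin{equation}\label{eq:const}
K=\frac{6(\cD\cH+\delta/4)}{\gamma\kappa},\qquad
A=\frac{\ell\cD^2}2+\frac{4\ell^2K^2\eta_0}{1-P},\qquad
B=\beta^2+P\zeta^2 .
\end{equation}
We begin with the general case, in which $L$ is arbitrary.

\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:6} and \eqref{eq:par} hold, and let
$\eta_t=b/\sqrt{t+a}$ with $b>0$ and $a\ge8\cH/(9\gamma\kappa)$. Put
$\Gamma_T=b^2\ln(1+T/a)$. Then, for all $T\ge1$, the iterates \eqref{eq:alg}
satisfy
\begin{equation}\label{eq:T1a}
\sum_{t=1}^T\sum_{i=1}^N\E\|x_i^t-\bar x^t\|^2\le NK^2\,\Gamma_T .
\end{equation}
If \eqref{eq:low} holds, then, with
$\Delta=\cG(0)-\cG^*+B\eta_0/2+A\eta_0^2$,
\begin{equation}\label{eq:T1b}
\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\E\|x_i^t-\cT(x_i^t)\|^2
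\le\frac{9(\Delta+A\Gamma_T)\sqrt{T+a}}{(1-P)\,b\,T}+\frac{8B}{1-P}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

\begin{remark}[Recovery of the original statement]\label{rem:compare}
Theorem~1 of \citet{Li2026} assumes $3/4<\psi r\le1$ and a condition on
$\gamma>0$ equivalent to the positivity of
\[
\zeta_1=\min\Big\{\tfrac\varphi4-2\big(1+\tfrac4\kappa\big)\gamma\alpha^2
-(4-\varphi)\gamma\alpha,\;
\tfrac{3\gamma\kappa}2-\tfrac{9\gamma^2\kappa^2}{16}
-2(1-\psi r\varphi)\big(1+\tfrac4\varphi\big)\gamma^2\alpha^2\Big\}.
\]
It also assumes $a>4\cH/(3\zeta_1)$ and $\eta_0\le(1-P)/(6\ell(1+4M))$. It
bounds the left sides of \eqref{eq:T1a} and \eqref{eq:T1b}, respectively, by
$C_1\Gamma_T$ and by
\[
\cO\Big(\frac{C_1\ln T}{\sqrt T}\Big)
+\cO\Big(\frac{\beta^2+2P\zeta^2}{1+P}\Big),\qquad
C_1=\frac{16\zeta_2\cH^2+16N\psi r\delta^2}{\zeta_1^2}+8N\cD^2\cH^2 .
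\]
Here $\zeta_2$ is a sum of nonnegative terms, one of which is
\[
3\big(1+\tfrac4{\gamma\kappa}\big)\big(1+\tfrac{\gamma\kappa}4\big)
(1-\gamma\kappa+\gamma)^2N\cD^2\ge\frac{12N\cD^2}{\gamma\kappa}.
\]

Positivity of the first entry of $\zeta_1$ gives
$\gamma<\kappa\varphi/(32\alpha^2)$, and hence $\gamma\kappa<1$. The second
entry gives $\zeta_1\le3\gamma\kappa/2$, and hence
$a>8\cH/(9\gamma\kappa)$. Thus Theorem~\ref{th:1} applies. Moreover,
\[
\frac{C_1}N\ge\frac{64}{9\gamma^2\kappa^2}
\Big(\frac{12\cD^2\cH^2}{\gamma\kappa}+\frac{3\delta^2}4\Big)
\ge\frac{72(\cD^2\cH^2+\delta^2/16)}{\gamma^2\kappa^2}\ge K^2 ,
\]
so \eqref{eq:T1a} implies the original consensus bound with its exact
constant. Since $\cD\le K$, the restriction on $\eta_0$ gives
$A\le2\ell K^2\le2\ell C_1/N$. The first term in \eqref{eq:T1b} is therefore
$\cO(C_1\ln T/\sqrt T)$. The second is at most
$\frac{16}{1-P}\cdot\frac{\beta^2+2P\zeta^2}{1+P}$, and the factor hidden in
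the corresponding term of the original proof is at least $\frac{16}{1-P}$.
\end{remark}

For contractive operators, the same two lemmas bound the distance to the
unique fixed point $x^*$ of $\cT$.

\begin{theorem}\label{th:2}
Let Assumptions \ref{as:1}--\ref{as:6} and \eqref{eq:par} hold with $L<1$, and
put $\mu=(1-L)(1-P)/2$. Let $\eta_t=b/(t+a)$ with $b\ge2/\mu$ and
$a\ge\max\{16\cH/(9\gamma\kappa),\mu b\}$. Then, for all $t\ge0$, we have
$\sum_i\E\|x_i^t-\bar x^t\|^2\le NK^2\eta_t^2$ and
\begin{equation}\label{eq:T2}
\frac1N\sum_{i=1}^N\E\|x_i^t-x^*\|^2\le
\frac{2Q}{(1-L)(t+a)}+\frac{K^2b^2}{(t+a)^2}+\frac{2B}{(1-L)^2(1-P)},
\end{equation}
where $Q=\max\{a(\cG(0)-\cG(x^*)),\,Ab^2\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\begin{remark}
Theorem~2 of \citet{Li2026} assumes $b>2/\mu$, $a\ge8\cH/(3\zeta_1)$ and
$a\ge12\ell(1+4M)b/(1-P)$, and has the consensus constant $2C_1$. By
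Remark~\ref{rem:compare}, it follows from Theorem~\ref{th:2}, with $1/t$ in
place of $\ln t/t$. Here it matters that Assumption~\ref{as:5} concerns only
the iterates. Imposed at every $x$ and combined with Assumption~\ref{as:4}, it
would force $\|g_i(x)\|\le(\cD+\beta)/(1-\sqrt P)$, whereas the residual of a
contraction on $\mathbb R^n$ is unbounded.
\end{remark}

\section{Examples}\label{sec:ex}

Two exactly solvable instances mark the limits of Theorem~\ref{th:1}. Both use
$N=2$, $\mb W=\mb J$ and the identity compressor, with any admissible
parameters.

\subsection{Unbounded Surrogate Case}\label{sec:ex1}

Let $n=1$ and $\cT_1(x)=\cT_2(x)=x+\tanh(x+1)$, with exact oracles. Then $-1$
is a fixed point, and all the assumptions listed by \citet{Li2026} hold with
$L=2$, $\cD=1$ and $\beta=P=\zeta=\sigma=M=0$. The two agents coincide and
follow $x^{t+1}=x^t+\eta_t\tanh(x^t+1)$ from $x^0=0$. Hence $x^t\ge0$ and
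$|g(x^t)|\ge\tanh1$ for all $t$, although the bias term vanishes. The residual
bound is therefore false without \eqref{eq:low}. In this example,
$\cG(x)=-\ln\cosh(x+1)$.

\subsection{Extremal Bias Case}

Given $\beta$, $\zeta$ and $P$, let $\rho^2=B/(1-P)$. For
$x=(p,q)\in\mathbb R^2$, take $g_{1,2}(x)=(\rho\cos p,\pm\zeta)$, and let the
sampled residuals be $(0,\pm\zeta)$. The squared bias is
\[
\rho^2\cos^2p\le B+P\rho^2\cos^2p=\beta^2+P\|g_i(x)\|^2 ,
\]
and $\cG(x)=\rho\sin p$ is bounded, so all hypotheses of Theorem~\ref{th:1}
hold. The first coordinate of each agent stays at $0$. Thus the left side of
\eqref{eq:T1b} equals $B/(1-P)$ for every $T$, and the last term of
\eqref{eq:T1b} is sharp up to the factor $8$.

\section{Conclusion}\label{sec:con}

We proved the convergence theorems of \citet{Li2026} from one induction on
root-mean-square errors and one descent inequality at the network average. The
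argument enlarges the parameter range, removes the variance condition, and
identifies the residual level up to an absolute constant. It uses the second
moment bound in Assumption~\ref{as:5} in both steps. A natural next question
is whether an equally short proof exists under a variance growth condition
alone.

\section{Appendix}

Define the disagreement $\mb U^t=(\mb I-\mb J)\mb X^t$ and the compression
error $\mb V^t=\mb X^t-\widehat{\mb X}^t$, and put
\[
u_t=\rms{\mb U^t},\qquad v_t=\rms{\mb V^t},\qquad
R_t=\big(\E\|g(\bar x^t)\|^2\big)^{1/2}.
\]
By Assumptions \ref{as:5} and \ref{as:6}, all iterates are square integrable.
Together with \eqref{eq:smooth}, this makes every expectation below finite.

\subsection{Useful Lemmas}

The first lemma keeps the agents within a fixed multiple of the step size from
their average.

\begin{lemma}\label{lem:cons}
Let Assumptions \ref{as:1}, \ref{as:5}, \ref{as:6} and \eqref{eq:par} hold.
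Suppose that $\eta_t$ is nonincreasing and that
\begin{equation}\label{eq:slow}
\eta_{t+\cH}\ge\big(1-\tfrac9{16}\gamma\kappa\big)\eta_t
\quad\text{for all }t\ge0.
\end{equation}
Then $u_t\le K\eta_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $c=\cD\cH+\delta/4$, $\varepsilon=\gamma\kappa$ and
$\omega=\gamma\alpha^2/\kappa$. From $\kappa\le\alpha$ and \eqref{eq:par},
\[
\varepsilon\le\gamma\alpha\le\omega\le\varphi/32,\qquad
\gamma^2\alpha^2=\varepsilon\omega .
\]
If $\mb 1^\top y=0$, then \eqref{eq:gap} gives
\begin{equation}\label{eq:mix}
\|(\mb I-\gamma\Lap)y\|^2\le(1-2\varepsilon+\varepsilon\omega)\|y\|^2
\le\big(1-\tfrac{63}{64}\varepsilon\big)^2\|y\|^2 .
\end{equation}
For $z\in\mathbb R^n$ and $s>0$, the vector $z-\psi s\,\cC(z/s)$ is a convex
combination of $z$ and $z-s\,\cC(z/s)/r$ with weights $1-\psi r$ and $\psi r$.
As in \citet{Li2026}, convexity and Assumption~\ref{as:6} give
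\begin{equation}\label{eq:comp}
\E_{\cC}\|z-\psi s\,\cC(z/s)\|^2\le(1-\psi r\varphi)\|z\|^2+s^2\delta^2
\le\big(1-\tfrac38\varphi\big)^2\|z\|^2+s^2\delta^2 .
\end{equation}

Let $k=t_j$ and $m=t_{j+1}$ for some $j\ge0$. For $k\le t\le m$, the sum
$\mb S^t=\sum_{\tau=k}^{t-1}\eta_\tau\mb D^\tau$ satisfies
$\rms{\mb S^t}\le\cD\cH\eta_k$. Since
$\widehat{\mb X}^{m-1}=\widehat{\mb X}^k$ and
$\Lap\widehat{\mb X}^k=\Lap(\mb U^k-\mb V^k)$, the updates \eqref{eq:alg} give
\begin{align*}
\mb U^m&=(\mb I-\gamma\Lap)\mb U^k+\gamma\Lap\mb V^k-(\mb I-\mb J)\mb S^m,\\
\mb X^m-\widehat{\mb X}^k&=\mb V^k-\gamma\Lap(\mb U^k-\mb V^k)-\mb S^m .
\end{align*}
Each row of $\mb V^m$ equals $z-\psi s\,\cC(z/s)$, where $z$ is the
corresponding row of $\mb X^m-\widehat{\mb X}^k$ and
$s=\eta_{m-1}\le\eta_k$. Hence \eqref{eq:mix}, \eqref{eq:comp} and the
triangle inequality yield
\begin{equation}\label{eq:rec}
\begin{aligned}
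u_m&\le\big(1-\tfrac{63}{64}\varepsilon\big)u_k+\gamma\alpha v_k+c\eta_k,\\
v_m&\le\big(1-\tfrac38\varphi\big)v_k+\gamma\alpha(u_k+v_k)+4c\eta_k .
\end{aligned}
\end{equation}

We claim that, for every $k\in\{t_0,t_1,\dots\}$,
\begin{equation}\label{eq:box}
\varepsilon u_k\le5c\eta_k,\qquad\gamma\alpha v_k\le c\eta_k .
\end{equation}
This holds for $k=0$, since $u_0=v_0=0$. If it holds at $k$, then
\eqref{eq:rec} and \eqref{eq:slow} give
\begin{align*}
\varepsilon u_m&\le5c\eta_k\big(1-\tfrac{63}{64}\varepsilon
+\tfrac25\varepsilon\big)
\le5c\eta_k\big(1-\tfrac9{16}\varepsilon\big)\le5c\eta_m,\\
\gamma\alpha v_m&\le c\eta_k\big(1-\tfrac38\varphi+5\omega+5\gamma\alpha\big)
\le c\eta_k(1-12\omega+10\omega)\le c\eta_m ,
\end{align*}
which proves the claim. Finally, for $k\le t<m$ we have
$\mb U^t=\mb U^k-(\mb I-\mb J)\mb S^t$. By \eqref{eq:box} and
$\varepsilon\le1/32$,
\[
\varepsilon u_t\le(5+\varepsilon)c\eta_k
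\le6\big(1-\tfrac9{16}\varepsilon\big)c\eta_k\le6c\eta_t .\qedhere
\]
\end{proof}

The second lemma shows that the network average makes a biased descent step on
$\cG$. Its treatment of the bias follows the idea of the centralized argument
of \citet{Aja2020}.

\begin{lemma}\label{lem:desc}
Under the hypotheses of Lemma~\ref{lem:cons} and Assumptions
\ref{as:2}--\ref{as:4}, for all $t\ge0$,
\begin{equation}\label{eq:desc}
\E\,\cG(\bar x^{t+1})\le\E\,\cG(\bar x^t)
-\frac{1-P}4\eta_tR_t^2+\frac B2\eta_t+A\eta_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h_i$ be the conditional mean of $d_i^t$ given the iterates up to time
$t$. Assumption~\ref{as:4} says that
$\|h_i-g_i(x_i^t)\|\le(\beta^2+P\|g_i(x_i^t)\|^2)^{1/2}$. Replacing
$g_i(x_i^t)$ by $g_i(\bar x^t)$ changes each side by at most
$\ell\|x_i^t-\bar x^t\|$, so
\[
\|h_i-g_i(\bar x^t)\|\le\big(\beta^2+P\|g_i(\bar x^t)\|^2\big)^{1/2}
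+2\ell\|x_i^t-\bar x^t\| .
\]
At any common point $x$, Assumption~\ref{as:3} gives
\[
\frac1N\sum_i\|g_i(x)\|^2=\|g(x)\|^2+\frac1N\sum_i\|g_i(x)-g(x)\|^2
\le\|g(x)\|^2+\zeta^2 .
\]
Taking root-mean-square norms, we obtain
$(\E\|\bar h-g(\bar x^t)\|^2)^{1/2}\le(B+PR_t^2)^{1/2}+2\ell u_t$. The
Cauchy--Schwarz inequality and two uses of $2xy\le x^2+y^2$ now give
\begin{align*}
\E\langle g(\bar x^t),\bar d^t\rangle=\E\langle g(\bar x^t),\bar h\rangle
&\ge R_t^2-R_t(B+PR_t^2)^{1/2}-2\ell u_tR_t\\
&\ge\frac{1-P}2R_t^2-\frac B2-2\ell u_tR_t\\
&\ge\frac{1-P}4R_t^2-\frac B2-\frac{4\ell^2u_t^2}{1-P}.
\end{align*}
Since $\mb J\Lap=0$, we have $\bar x^{t+1}=\bar x^t-\eta_t\bar d^t$ for every
$t$. As $\E\|\bar d^t\|^2\le\cD^2$, inequality \eqref{eq:smooth} implies
\[
\E\,\cG(\bar x^{t+1})\le\E\,\cG(\bar x^t)
-\eta_t\E\langle g(\bar x^t),\bar d^t\rangle+\frac{\ell\cD^2}2\eta_t^2 .
\]
The last two displays and the bound $u_t^2\le K^2\eta_0\eta_t$ from
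Lemma~\ref{lem:cons} prove \eqref{eq:desc}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}\label{app:1}

\begin{proof}
(i) We have $\eta_{t+\cH}/\eta_t\ge(1+\cH/a)^{-1/2}\ge1-\cH/(2a)$, so the
condition on $a$ gives \eqref{eq:slow}. Lemma~\ref{lem:cons} and
$\sum_{t=1}^T\eta_t^2\le\Gamma_T$ prove \eqref{eq:T1a}.

(ii) For $1\le t\le T$, we have $\eta_T\le\eta_t\le\eta_T\sqrt{T/t}$, and
hence $\sum_{t=1}^T\eta_t\le2T\eta_T$. Summing \eqref{eq:desc} over
$0\le t\le T$ and using \eqref{eq:low}, we get
\[
\frac{1-P}4\,\eta_T\sum_{t=1}^TR_t^2\le\Delta+A\Gamma_T+BT\eta_T .
\]
Since $g$ is $\ell$-Lipschitz,
$\frac1N\sum_i\E\|g(x_i^t)\|^2\le2R_t^2+2\ell^2u_t^2$. The left side of
\eqref{eq:T1b} is therefore at most
\[
\frac{8(\Delta+A\Gamma_T)}{(1-P)T\eta_T}+\frac{8B}{1-P}
+\frac{2\ell^2K^2\Gamma_T}T .
\]
By \eqref{eq:const}, $2\ell^2K^2\le A/\eta_T$, and \eqref{eq:T1b} follows.
\end{proof}

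\subsection{Proof of Theorem~\ref{th:2}}\label{app:2}

\begin{proof}
(i) Now $\eta_{t+\cH}/\eta_t\ge1-\cH/a$, so \eqref{eq:slow} holds again, and
Lemma~\ref{lem:cons} gives the consensus bound.

(ii) Use the left inequality in \eqref{eq:smooth} first with base point $x^*$,
and then with $y=x^*$ and a completed square. This gives
\begin{equation}\label{eq:PL}
\frac{1-L}2\|x-x^*\|^2\le\cG(x)-\cG(x^*)\le\frac{\|g(x)\|^2}{2(1-L)} .
\end{equation}
Let $e_t=\E\,\cG(\bar x^t)-\cG(x^*)-B/(2\mu)$. By \eqref{eq:desc} and
\eqref{eq:PL}, $e_{t+1}\le(1-\mu\eta_t)e_t+A\eta_t^2$, where
$0\le1-\mu\eta_t\le1-2/(t+a)$. The classical induction for such recursions
\citep{Chung1954} shows that $e_t\le Q/(t+a)$. Indeed, this holds at $t=0$,
and if it holds at $t$, then
\[
e_{t+1}\le\Big(1-\frac2{t+a}\Big)\frac Q{t+a}+\frac Q{(t+a)^2}
=\frac{Q(t+a-1)}{(t+a)^2}\le\frac Q{t+a+1}.
\]
Finally, by \eqref{eq:PL} and Lemma~\ref{lem:cons},
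\[
\frac1N\sum_{i=1}^N\E\|x_i^t-x^*\|^2=\E\|\bar x^t-x^*\|^2+u_t^2
\le\frac2{1-L}\Big(e_t+\frac B{2\mu}\Big)+K^2\eta_t^2 ,
\]
which proves \eqref{eq:T2}.
\end{proof}

\end{document}
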